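\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Fb}{\bar F}
\newcommand{\cL}{\mathcal L}
\newcommand{\rmax}{r_{\max}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{If, and Only If? Exact Tail Conditions for the Limits of
Best-of-\texorpdfstring{$N$}{N} Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-of-$N$ (BoN) selection keeps the best-scoring of $N$ candidates. Suppose
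that each score is a true reward plus an independent error. The hazard
trichotomy of Gui et al.\ (2026) assumes a bounded reward and an error density
whose logarithmic derivative converges. It concludes that the value of BoN
tends to the prior mean, to a plateau, or to the best reward. We give
necessary and sufficient conditions for all three outcomes, with no regularity
assumption on the error. The value returns to the prior mean exactly when the
error is long-tailed. It reaches the plateau of rate $\lambda$ exactly when an
explicit smoothing of the error has limiting hazard rate $\lambda$, and we
determine the priors for which the smoothing can be removed. Both criteria
extend to unbounded rewards under a moment condition that cannot be weakened.
Convergence for one uniform prior forces convergence for every bounded prior.
For any prior, the only possible limit laws of the selected reward are the
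exponential tilts and the point mass at the top. Finally, for bounded rewards,
every error law and every finite budget, the gain over random selection is
within explicit constant factors of the probability that the two largest
errors are close.
\end{abstract}

\section{Introduction}

Best-of-$N$ (BoN) selection is a simple way to spend compute at inference
time: draw $N$ responses and keep the one that a reward model likes most.
Because the reward model is only a proxy, more samples need not give a better
answer \citep{Gao2023,Khalaf2025}. The basic model of this effect writes the
score as $S=R+\eps$, with true reward $R$ and independent error $\eps$, and
asks what happens to the expected selected reward $V_N$ as $N$ grows.

\citet{Gui2026} answer with their \emph{hazard trichotomy}. Let $R$ be bounded,
and let $\eps$ have a positive density $p$ with locally absolutely continuous
logarithm. If $-(\log p)'(t)\to\lambda\in[0,\infty]$, then $\E[R\mid S=s]$,
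and with it $V_N$, tends to
\begin{equation}
\label{eq:m}
 m(\lambda)=\frac{\E[Re^{\lambda R}]}{\E[e^{\lambda R}]} .
\end{equation}
Here $m(0)$ is the prior mean and $m(\infty)$ is the largest reward. The
hypothesis excludes discrete errors, rough densities and Gaussian rewards, and
the implication runs in one direction. Two questions remain.
\textbf{1) Necessity:} exactly which errors produce each outcome?
\textbf{2) Completeness:} can selection settle in some other way?

The obstacle is that $V_N$ averages the error tail twice, first against the
prior and then over the rank of the winner. A Tauberian argument undoes the
second average. For the first we use an identity. Given the prior and
$\lambda>0$, there is a random variable $Z_\lambda$ such that, for every
error law and every threshold $s$,
\begin{equation}
\label{eq:intro}
 \E[R\mid S>s]-m(\lambda)
 \;=\;(\text{a positive factor})\times
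 \big(\text{hazard rate of }\eps+Z_\lambda\text{ at }s\;-\;\lambda\big).
\end{equation}
\textbf{A convergent hazard rate is necessary for a plateau, once the error
has been smoothed by $Z_\lambda$.} The smoothing can hide an oscillation of
the error tail only at a zero of an explicit Fourier transform.

\begin{itemize}[leftmargin=*]
\item We prove an exact trichotomy (Theorem~\ref{thm:main}). For every bounded
prior and every error law, it decides whether $V_N$ converges and to what. It
extends to unbounded priors with a sharp moment condition, and it implies the
theorem of \citet{Gui2026} (Corollary~\ref{cor:pointwise}).
\item We show that the list of regimes is complete. One uniform prior tests
convergence for all bounded priors (Corollary~\ref{cor:test}), and every
nondegenerate limit law of the selected reward is an exponential tilt
(Theorem~\ref{thm:law}). For subexponential errors we also find the exact
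condition on a heavy-tailed prior for a return to the mean
(Proposition~\ref{prop:subexp}).
\item We determine the gain $V_N-\E R$ of a bounded prior at every finite
budget, up to factors that depend on neither $N$ nor the error law
(Theorem~\ref{thm:finite}).
\end{itemize}

\section{Related Work}

\paragraph{Scaling of Best-of-$N$.}
\citet{Khalaf2025} study BoN through score quantiles and Beta order
statistics. \citet{Gui2026} build on this to bound the number of turns of
$V_N$ and to prove the trichotomy that we sharpen. \citet{Misra2026} improve
the bound on turns and complement it with a lower bound. Their results concern
the shape of the curve, whereas ours concern its limit. They also use
randomized quantiles and the total reward above a quantile, and we claim no
novelty for this representation. For binary rewards, \citet{Yano2026} give
sufficient conditions for three limiting phases when the scores of each class
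lie in an extreme-value domain of attraction. They allow the two classes to
have unrelated score laws, which the additive model does not.

\paragraph{Goodhart's law with additive errors.}
\citet{ElMhamdi2024} and \citet{Majka2025} study threshold selection for
particular families of laws. \citet[Theorems~5 and~6]{Kwa2024} give general
sufficient conditions for $\E[R\mid S>s]$ to tend to $\E R$ or to infinity.
Proposition~\ref{prop:subexp} replaces the reward-tail condition in the first
of these by a necessary and sufficient one. The direction from tails to tilts
is classical. It is the lemma of \citet{Breiman1965} on a logarithmic scale,
and it underlies the asymptotic logit model of \citet{Leonardi1982}.
\citet{Peng2024} show that long-tailed noise makes large matching markets
select at random. Our contribution lies in the reverse direction.

\paragraph{Converse theorems for tails.}
Deducing regular variation from a convergent ratio of convolutions is a
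Mercerian problem; see the Drasin--Shea and Jordan theorems
\citep[Ch.~5]{BGT1987} and the ratio Mercerian theorem of
\citet{BinghamInoue2000}. The nonresonant case of our plateau criterion is a
statement of this kind. Such theorems typically assume growth bounds on the
unknown function, which we must derive from the convergence of $V_N$.
\citet{Jacobsen2009} characterize when Breiman's lemma can be inverted, by the
nonvanishing of a Mellin transform. The use of Wiener's theorem and of
sinusoidal counterexamples comes from this literature. Our variable
$Z_\lambda$ is built from the zero-bias transform of \citet{Goldstein1997}.
The finite-budget bound uses an elementary form of an inequality of
\citet{AlonYuster1995}.

\section{Problem Setup and Exact Tail Conditions}
\label{sec:theory}

We treat the limit of the value, then the limit of the selected reward's law,
and then finite budgets. Appendix~\ref{app:proofs} contains all proofs.

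\subsection{Budgets, thresholds, and tail classes}

Let $(R_i,\eps_i)$ be i.i.d.\ copies of a pair $(R,\eps)$ of independent real
random variables, and put $S_i=R_i+\eps_i$. The prior $P$ is the law of $R$.
It is never a point mass, and $\rmax\le\infty$ is the supremum of its support.
BoN picks an index $I_N\le N$ of maximal score, breaking ties uniformly. Let
$\Pi_N$ be the law of $R_{I_N}$. When $R$ is integrable, put $\mu=\E R$ and
$V_N=\E R_{I_N}$.

Write $M(z)=\E e^{zR}$ and $P_\lambda(\dd r)=e^{\lambda r}P(\dd r)/M(\lambda)$.
The mean of $P_\lambda$ is $m(\lambda)$, and $m(\infty)=\rmax$. For a bounded
prior, $m$ is an increasing bijection from $[0,\infty]$ onto $[\mu,\rmax]$.

Let $\Fb(t)=\Pr(\eps>t)$ and $H(s)=\Pr(S>s)=\E\Fb(s-R)$. An error that is
bounded above always gives $V_N\to\rmax$ (Appendix~\ref{app:finite}). We
therefore assume that $\Fb>0$ everywhere, except in Theorem~\ref{thm:finite},
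which covers every error. For $\lambda\in[0,\infty]$ we write
$\eps\in\cL(\lambda)$ if
\begin{equation}
\label{eq:L}
 \lim_{t\to\infty}\frac{\Fb(t+x)}{\Fb(t)}=e^{-\lambda x}
\end{equation}
for every $x>0$. Errors in $\cL(0)$ are called \emph{long-tailed}. The law of
$R$ given $S>s$, and its mean, are
\begin{equation}
\label{eq:threshold}
 \pi_s(\dd r)=\frac{\Fb(s-r)}{H(s)}\,P(\dd r),
 \qquad T(s)=\int r\,\pi_s(\dd r).
\end{equation}

\begin{lemma}[Budgets and thresholds have the same limits]
\label{lem:tauber}
Let $\varphi$ be bounded and measurable, or let $\varphi(r)=r$ with $R$
integrable. For every finite $v$,
\[
 \lim_{N\to\infty}\E\varphi(R_{I_N})=v
 \quad\Longleftrightarrow\quad
 \lim_{s\to\infty}\int\varphi\,\dd\pi_s=v .
\]
If $\pi_s$ converges in total variation, so does $\Pi_N$, to the same law. For
integrable $R$ we have $V_N\ge\mu$; the sequence $V_N$ is bounded if and only
if $T$ is; and $T(s)\to\infty$ implies $V_N\to\infty$.
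\end{lemma}

\subsection{Smoothing the error gives an exact hazard identity}

Let $R$ be integrable, let $0<\lambda<\infty$, and suppose that
$M(\theta)<\infty$ for some $\theta>\lambda$. Define
\begin{equation}
\label{eq:kernel}
 k_\lambda(y)=\E\big[(R-m(\lambda))\,e^{\lambda(R-y)};\,R>y\big],
 \qquad c_\lambda=\frac{m(\lambda)-\mu}{\lambda}>0 .
\end{equation}

\begin{proposition}[Hazard identity]
\label{prop:identity}
The function $k_\lambda/c_\lambda$ is a probability density. Let $Z_\lambda$
have this density and be independent of $\eps$, and let
\[
 H_\lambda(s)=\Pr(\eps+Z_\lambda>s),\qquad
 h_\lambda(s)=\frac{\E k_\lambda(s-\eps)}{c_\lambda H_\lambda(s)}
\]
be the survival function and the hazard rate of $\eps+Z_\lambda$. For every
$s$,
\begin{equation}
\label{eq:identity}
 T(s)-m(\lambda)=c_\lambda\,\frac{H_\lambda(s)}{H(s)}\,
 \big(h_\lambda(s)-\lambda\big).
\end{equation}
\end{proposition}

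The hazard rate $h_\lambda$ exists even if $\eps$ is discrete. We call
$\lambda$ \emph{resonant} for the prior if
\begin{equation}
\label{eq:resonance}
 \E\big[(R-m(\lambda))\,e^{(\lambda+i\omega)R}\big]=0
 \qquad\text{for some real }\omega\ne0 .
\end{equation}
This condition does not involve the error. Uniform and Gaussian priors have no
resonant rate (Appendix~\ref{app:corollaries}). For a prior supported on a
lattice $a+d\mathbb Z$, every rate is resonant, with $\omega=2\pi/d$.

\subsection{Each regime has an exact criterion}

\begin{theorem}[Exact trichotomy]
\label{thm:main}
Let $R$ be integrable.
\begin{enumerate}
\item[(a)] \textup{(Return)} Suppose that $M(\theta)<\infty$ for some
$\theta>0$. Then
\[
 V_N\to\mu\quad\Longleftrightarrow\quad\eps\in\cL(0).
\]
The implication from left to right needs no assumption on $M$.
\item[(b)] \textup{(Plateau)} Let $0<\lambda<\infty$, and suppose that
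$M(\theta)<\infty$ for some $\theta>\lambda$. Then
\[
 V_N\to m(\lambda)\quad\Longleftrightarrow\quad
 \lim_{s\to\infty}h_\lambda(s)=\lambda .
\]
If $\lambda$ is not resonant, the errors with this property are exactly those
in $\cL(\lambda)$. If $\lambda$ is resonant, they form a strictly larger class.
\item[(c)] \textup{(Full gain)} If $\rmax<\infty$, then $V_N\to\rmax$ if and
only if
\begin{equation}
\label{eq:top}
 \lim_{t\to\infty}\frac{\Fb(t+x)}{\Fb(t)}=0
 \quad\text{for every $x$ with }\Pr(0<\rmax-R\le x)>0 .
\end{equation}
When $\rmax$ is not isolated in $\supp P$, this says that
$\eps\in\cL(\infty)$.

If $\rmax=\infty$ and $M$ is finite on $[0,\infty)$, then $V_N$ is unbounded
if and only if $\liminf_{t\to\infty}\Fb(t+1)/\Fb(t)=0$. If this ratio tends to
zero, then $V_N\to\infty$.
\item[(d)] \textup{(Sharp moments)} If $0\le\lambda<\infty$ and
$M(\theta)=\infty$ for every $\theta>\lambda$, then some
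$\eps\in\cL(\lambda)$ makes $V_N$ unbounded.
\end{enumerate}
\end{theorem}

Each equivalence concerns one fixed prior and the single sequence $(V_N)$. For
a bounded prior, every possible limit is $m(\lambda)$ for some
$\lambda\in[0,\infty]$, so $V_N$ has no limit unless one of the criteria
holds. A uniform prior is never resonant and has no isolated top point, which
gives the following consequence.

\begin{corollary}[One prior tests all priors]
\label{cor:test}
For an error $\eps$, the following are equivalent:
\begin{enumerate}
\item[(i)] $V_N$ converges for the uniform prior on some interval;
\item[(ii)] $V_N$ converges for every bounded prior;
\item[(iii)] $\eps\in\cL(\lambda)$ for some $\lambda\in[0,\infty]$.
\end{enumerate}
In that case $V_N\to m(\lambda)$ for every integrable prior with $M$ finite on
$[0,\infty)$.
\end{corollary}

\citet{Gui2026} state their theorem for the pointwise calibration curve
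$G(s)=\E[Rp(s-R)]/\E[p(s-R)]$, where $p$ is the error density.
Theorem~\ref{thm:main} applies to this curve too.

\begin{corollary}[Pointwise calibration]
\label{cor:pointwise}
Let $R$ be bounded and $\lambda\in[0,\infty]$. Suppose that for some $B\ge0$
the function $e^{-Bt}p(t)$ is positive, continuous and nonincreasing for large
$t$. If $p(t+x)/p(t)\to e^{-\lambda x}$ for every $x>0$, then
$G(s)\to m(\lambda)$. The converse holds in each of three cases:
$\lambda=0$ and $B=0$; $\lambda\in(0,\infty)$ is not resonant;
$\lambda=\infty$ and $\rmax$ is not isolated in $\supp P$.
\end{corollary}

If $-(\log p)'\to\lambda$, then the monotonicity hypothesis holds with $B=1$,
and integration gives the limit of $p(t+x)/p(t)$. The original trichotomy is
thus a special case.

\subsection{Only tilts can be limit laws}

Resonance arises because $V_N$ records only the mean of the selected reward.
For the whole law, the only obstruction is a lattice. Let $\Gamma$ be the
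closed subgroup of $\mathbb R$ generated by differences of points of
$\supp P$. Then $\Gamma=d\mathbb Z$ for a lattice prior of span $d$, and
$\Gamma=\mathbb R$ otherwise.

\begin{theorem}[Limit laws]
\label{thm:law}
Let $P$ be any prior, with no moment assumption. Suppose that $\Pi_N$ converges
weakly to a probability law $\Pi$ on $\mathbb R$ other than the point mass at
$\rmax$. Then there is $\lambda\in[0,\infty)$ such that
\begin{enumerate}
\item[(i)] $M(\lambda)<\infty$, $\Pi=P_\lambda$, and $\Pi_N\to P_\lambda$ in
total variation;
\item[(ii)] \eqref{eq:L} holds for every positive $x\in\Gamma$.
\end{enumerate}
Conversely, if $M(\theta)<\infty$ for some $\theta>\lambda$, then
\textup{(ii)} implies that $\Pi_N\to P_\lambda$ in total variation.
\end{theorem}

\subsection{Heavy-tailed rewards compete with the error}

By Theorem~\ref{thm:main}(d), a long-tailed error need not force a return when
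the prior has no exponential moment. The two tails must then be compared.
Recall that $\eps$ is \emph{subexponential} if
$\Pr(\eps_1^++\eps_2^+>s)\sim2\Fb(s)$. Student-$t$, log-normal and
stretched-exponential errors are examples.

\begin{proposition}[Exact return condition]
\label{prop:subexp}
Let $\eps$ be subexponential and $R$ integrable. Then
\[
 V_N\to\mu\quad\Longleftrightarrow\quad \E[R;\,R>s]=o\big(\Fb(s)\big).
\]
Moreover, if $\E[R;\,R>s]/\Fb(s)\to c<\infty$, then $V_N\to\mu+c$.
\end{proposition}

By Lemma~\ref{lem:tauber} the same holds for $T(s)$. The sufficient condition
of \citet[Theorem~5]{Kwa2024} is $s^q\Pr(R>s)=o(\Fb(s))$ for some $q>1$.

\subsection{The top error gap sets the gain at every budget}

For $N\ge2$, let $D_N\ge0$ be the difference between the largest and the
second largest of $\eps_1,\dots,\eps_N$.

\begin{theorem}[Finite budgets]
\label{thm:finite}
Let $R$ be bounded, and let $\Delta$ be the diameter of its support. For every
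error law and every $N\ge2$,
\begin{equation}
\label{eq:finite}
 \frac{\Var(R)}{5\Delta}\,\Pr(D_N\le\Delta)
 \;\le\;V_N-\mu\;\le\;(\rmax-\mu)\,\Pr(D_N\le\Delta).
\end{equation}
For every prior, the upper constant is optimal and the lower constant is
optimal up to the factor $5$. The gains $V_N-\mu$ of any two bounded priors
agree up to a factor that depends on neither $N$ nor the error law.
\end{theorem}

Thus the speed of a return to the mean is, up to constants, a property of the
error alone. \citet{Gui2026} compute the exact asymptotic rate of return for
smooth, regularly varying densities. Theorem~\ref{thm:finite} gives its order
for all errors.

\subsection{Prescriptions}

To identify the regime, examine increments of $\log\Fb$ over windows of fixed
length. The slope of the log-density may oscillate without affecting the
limit. Before reading an exponential error tail from a plateau,
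check~\eqref{eq:resonance}. With rewards in $\{0,1\}$, a plateau determines
only the increment over a window of length one.

\section{Examples}
\label{sec:examples}

Table~\ref{tab:examples} applies the results to the three families of priors
in the synthetic study of \citet{Gui2026}. The uniform and Gaussian columns
follow from Theorem~\ref{thm:main}. The Bernoulli column follows from
Lemma~\ref{lem:tauber}, because the odds of $T(s)$ are the odds of $\mu$
multiplied by $\Fb(s-1)/\Fb(s)$. The tail calculations are in
Appendix~\ref{app:examples}.

\begin{table}[t]
\caption{Limits of $V_N$. The original trichotomy covers the Bernoulli and
uniform entries of the first three rows. ``Rounded'' means rounded up to an
integer, and ``none'' means that $V_N$ is bounded and does not converge.}
\label{tab:examples}
\medskip
\centering
\small
\begin{tabular}{llll}
\toprule
Error & Bernoulli prior & Uniform prior & $\mathcal N(\mu,\sigma^2)$ prior\\
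\midrule
Gaussian & $1$ & $\rmax$ & $\infty$\\
Laplace, rate $\lambda$ & $m(\lambda)$ & $m(\lambda)$ & $\mu+\lambda\sigma^2$\\
Student-$t$ & $\mu$ & $\mu$ & $\mu$\\
\midrule
Density $\propto(2+\sin t^2)e^{-\lambda|t|}$ & $m(\lambda)$ & $m(\lambda)$ &
$\mu+\lambda\sigma^2$\\
Rounded Gaussian & $1$ & none & $\infty$\\
Rounded Laplace, rate $\lambda$ & $m(\lambda)$ & none & none\\
Rounded Student-$t$ & $\mu$ & $\mu$ & $\mu$\\
$\Pr(\eps=2^j)=2^{-j}$, $j\ge1$ & none & none & none\\
\bottomrule
\end{tabular}
\end{table}

\emph{A heavy tail need not erase the gain.} The error in the last row has
infinite mean but is not long-tailed. For every bounded prior,
Theorem~\ref{thm:finite} gives $V_N-\mu\ge\Var(R)/(80\Delta)$ at every budget
$N\ge2$.

\emph{A return can be logarithmically slow.} If $\Fb(t)=e^{-t^\beta}$ for
$t\ge0$, with $0<\beta<1$, then $V_N-\mu\asymp(\log N)^{1-1/\beta}$ for every
bounded prior.

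\emph{The value can converge while the law does not.} Let $R$ have density
proportional to $e^{-r}$ on $[-1,1]$. Then $P_1$ is uniform and $m(1)=0$. Since
$\int_{-1}^1re^{i\omega r}\dd r=2i(\sin\omega-\omega\cos\omega)/\omega^2$
vanishes at the positive roots of $\tan\omega=\omega$, the rate $1$ is
resonant. The error~\eqref{eq:wobble} below then gives $V_N\to0$ and belongs
to no class $\cL(\lambda)$. By Theorem~\ref{thm:law}, $\Pi_N$ has no limit.

\section{Conclusion}

For bounded rewards with independent errors, the three regimes of BoN have
necessary and sufficient conditions, and the gain is determined up to
constants at every budget. The return and plateau criteria remain exact for
unbounded rewards under the optimal moment condition. Three cases are left
open. We characterize when $V_N$ is unbounded, but give only a sufficient
condition for it to tend to infinity. We do not classify all finite limits for
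priors that fail the moment condition. Finally, our arguments do not cover
errors that depend on the reward.

\subsection*{AI use statement}

This paper, including its proofs, was produced by an AI system.

\subsection*{Reproducibility statement}

The paper reports no experiments. Beyond standard measure theory, the proofs
use two published results, stated as (C3) and (C4) in
Appendix~\ref{app:proofs}.

\appendix

\section{Proofs}
\label{app:proofs}

The converse results have two stages.
\begin{itemize}
\item \emph{From budgets to tail bounds}
(Appendices~\ref{app:tauber} and~\ref{app:bounds}). A limit of BoN is also a
limit of threshold selection. If it lies below $\rmax$, the error tail can
fall by only a bounded factor over each unit interval.
\item \emph{From tail bounds to exact limits}
(Appendices~\ref{app:identity}--\ref{app:law}). Normalized translates of the
tail then have convergent subsequences, and we identify their limits.
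\end{itemize}
The finite-budget inequalities (Appendix~\ref{app:finite}) use a separate
coupling argument.

\paragraph{Conventions.}
The letter $C$ denotes a finite positive constant that may change from line to
line. It may depend on the two laws and on fixed parameters.

(C1) \emph{Association.} The function $r\mapsto\Fb(s-r)$ is nondecreasing. By
Chebyshev's association inequality, $\int\varphi\,\dd\pi_s\le\E\varphi(R)$ for
every nonincreasing $P$-integrable $\varphi$.

(C2) \emph{Profiles.} Suppose that $\Fb(t-1)\le C\Fb(t)$ for all $t$. By
Helly's selection theorem, every sequence $s_n\to\infty$ has a subsequence
along which $\Fb(s_n+x)/\Fb(s_n)\to g(x)$ for every real $x$. We call $g$ a
\emph{profile}. It is finite, positive and nonincreasing, with $g(0)=1$. A
monotone function on an open interval that agrees almost everywhere with a
continuous function agrees with it everywhere. Hence, if $e^{\lambda x}g(x)$
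is almost everywhere constant for every profile, then $\eps\in\cL(\lambda)$.

(C3) \emph{Wiener's theorem} \citep[Ch.~9]{Rudin1991}. Suppose that
$\rho\in L^1(\mathbb R)$ has a Fourier transform with no real zero. If
$u\in L^\infty(\mathbb R)$ and $\rho*u=0$, then $u=0$ almost everywhere.

(C4) \emph{Subexponential sums} \citep[Ch.~3]{Foss2013}. A subexponential
$\eps$ is long-tailed. If also $X$ is independent of $\eps$ and
$\Pr(X>s)/\Fb(s)\to c\in[0,\infty)$, then $\Pr(X+\eps>s)/\Fb(s)\to1+c$.

\subsection{Proof of Lemma~\ref{lem:tauber}}
\label{app:tauber}

\paragraph{Step 1: ranks with ties.}
Put $W_i=H(S_i)+\xi_i\,(H(S_i-)-H(S_i))$, where the $\xi_i$ are independent
uniform variables on $(0,1)$. The $W_i$ are i.i.d.\ uniform, and choosing the
smallest of them implements BoN with uniform tie breaking. Let
$A_\varphi(w)=\E[\varphi(R);\,W\le w]$ for $w>0$. Exchangeability and Fubini's
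theorem give, for $N\ge2$,
\begin{equation}
\label{eq:beta}
 \E\varphi(R_{I_N})=N\,\E\big[\varphi(R)(1-W)^{N-1}\big]
 =\int_0^1\frac{A_\varphi(w)}{w}\,N(N-1)\,w(1-w)^{N-2}\,\dd w .
\end{equation}
For $w\in(0,1)$ choose $s$ with $H(s)\le w\le H(s-)$. The law of $R$ given
$W\le w$ is a mixture of $\pi_s$ and $\pi_{s-}=\lim_{t\uparrow s}\pi_t$, and
it equals $\pi_s$ if $w=H(s)$. Also $s\to\infty$ as $w\downarrow0$. Therefore
$A_\varphi(w)/w$ as $w\downarrow0$ and $\int\varphi\,\dd\pi_s$ as $s\to\infty$
have the same upper and lower limits. By (C1),
\begin{equation}
\label{eq:assoc}
 A_\varphi(w)\le w\,\E\varphi(R)
 \qquad\text{for nonincreasing integrable $\varphi$ and }0<w\le1 .
\end{equation}

\paragraph{Step 2: from thresholds to budgets.}
The weight in~\eqref{eq:beta} is the $\mathrm{Beta}(2,N-1)$ density, which
tends to zero uniformly on $[\delta,1]$ for each $\delta>0$. So limits pass
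from thresholds to budgets, including limits in total variation. Boundedness
of $T$ passes to $V_N$ as well. Taking $\varphi(r)=-r$ in~\eqref{eq:assoc}
shows that the conditional means being averaged are at least $\mu$. Hence
$V_N\ge\mu$, and $T\to\infty$ implies $V_N\to\infty$.

\paragraph{Step 3: from budgets to thresholds.}
We follow the usual compactness proof of Karamata's Tauberian theorem, with an
extra estimate for the negative part. If $\varphi$ is bounded, add a constant
to make it nonnegative. In both cases of the lemma $\varphi^-$ is then
nonincreasing. Put $A^\pm=A_{\varphi^\pm}$ and
$\eta_K=\E(\varphi^-(R)-K)^+$, so that $\eta_K\to0$ as $K\to\infty$.
By~\eqref{eq:assoc}, $A^-(w)\le Cw$, and
\begin{equation}
\label{eq:equicont}
 0\le A^-(w')-A^-(w)\le K(w'-w)+\eta_Kw'\qquad(0<w<w',\ K>0).
\end{equation}
Suppose that $\E\varphi(R_{I_N})$ is bounded. Then so is
$\E\varphi^+(R_{I_N})$, and
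\[
 \E\varphi^+(R_{I_N})\ge N(1-1/N)^{N-1}A^+(1/N)\ge NA^+(1/N)/e .
\]
Since $A^+$ is nondecreasing, $A^+(w)\le Cw$ for all $w>0$. In particular, if
$V_N$ is bounded, so is $T$.

Now suppose that $\E\varphi(R_{I_N})\to v$, and let $w_n\downarrow0$. The
functions $a_n^\pm(x)=A^\pm(w_nx)/w_n$ are nondecreasing and lie between $0$
and $Cx$. Along a subsequence they converge pointwise on $(0,\infty)$ to
functions $a^\pm$. By~\eqref{eq:equicont}, $a^-$ is continuous. Fix $q>0$,
take $N=\lceil q/w_n\rceil$ in~\eqref{eq:beta}, and substitute $w=w_nx$. For
large $n$ we have $(1-w_nx)^{N-2}\le e^{-qx/2}$ on the range of integration,
so dominated convergence gives
\[
 v=q^2\int_0^\infty e^{-qx}\big(a^+(x)-a^-(x)\big)\,\dd x .
\]
By uniqueness of Laplace transforms, $a^+(x)=a^-(x)+vx$ almost everywhere. The
left side is monotone and the right side is continuous, so equality holds at
$x=1$. Thus $A_\varphi(w_n)/w_n\to v$ along the subsequence. As $(w_n)$ was
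arbitrary, $A_\varphi(w)/w\to v$. \hfill$\square$

\subsection{Two lemmas on tail ratios}
\label{app:bounds}

\begin{lemma}[Incomplete gain bounds the tail ratios]
\label{lem:apriori}
Suppose that $\liminf_{s\to\infty}\pi_s((-\infty,x])>0$ for some $x<\rmax$.
Then, for all real $t$,
\begin{equation}
\label{eq:apriori}
 \Fb(t-1)\le C\Fb(t),\qquad C^{-1}\Fb(t)\le H(t)\le C\Fb(t).
\end{equation}
The hypothesis holds if $R$ is integrable and
$\limsup_{s\to\infty}T(s)<\rmax$.
\end{lemma}

\begin{proof}
Choose $d>0$ with $q=\Pr(R\ge x+d)>0$. For some $c>0$ and all large $s$,
\begin{equation}
\label{eq:chain}
 \Fb(s-x)\ge\E[\Fb(s-R);\,R\le x]\ge cH(s)\ge cq\,\Fb(s-x-d).
\end{equation}
So $\Fb(t-d)\le C\Fb(t)$ for large $t$. By iteration and monotonicity, every
fixed translate of $\Fb$ is comparable to $\Fb$ at large arguments, and
then~\eqref{eq:chain} shows that $H$ is too. On any left half-line both $\Fb$
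and $H$ lie between a positive constant and one. This
proves~\eqref{eq:apriori}.

For the last claim choose $\limsup T<v<x<\rmax$. For large $s$ and any $K>0$,
(C1) gives
\[
 x-v\le\int(x-r)^+\,\pi_s(\dd r)\le K\pi_s((-\infty,x])+\E(x-R-K)^+ .
\]
Take $K$ so large that the last term is at most $(x-v)/2$.
\end{proof}

The second lemma is Breiman's argument. We include it to cover lattice priors.

\begin{lemma}[From tails to tilts]
\label{lem:direct}
Let $0\le\lambda<\theta$ with $M(\theta)<\infty$, and suppose
that~\eqref{eq:L} holds for every positive $x\in\Gamma$. Then
$\pi_s\to P_\lambda$ in total variation. If $R$ is integrable, then also
$T(s)\to m(\lambda)$.
\end{lemma}

\begin{proof}
Fix $\alpha\in(\lambda,\theta)$ and a positive $d\in\Gamma$. There is $t_0$
with $\Fb(t-d)\le e^{\alpha d}\Fb(t)$ for $t\ge t_0$. Step down from $s$ in
steps of $d$ until either $s-y$ or $t_0$ is passed. This gives
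\begin{equation}
\label{eq:potter}
 \Fb(s-y)\le Ce^{\alpha y^+}\Fb(s)\qquad\text{for all real }s,y,
\end{equation}
with $C=e^{\alpha d}/\Fb(t_0)$. Fix $r_0\in\supp P$. For every $r\in\supp P$
we have $\Fb(s-r)/\Fb(s-r_0)\to e^{\lambda(r-r_0)}$. By~\eqref{eq:potter} and
dominated convergence, the limit holds in $L^1(P)$. If $R$ is integrable, it
also holds in $L^1(P)$ after multiplication by $r$. Now divide the numerator
and the denominator in~\eqref{eq:threshold} by $\Fb(s-r_0)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:identity}, and the transform of
\texorpdfstring{$Z_\lambda$}{Z}}
\label{app:identity}

Write $v=m(\lambda)$ and $k=k_\lambda$. Since $\E[(R-v)e^{\lambda R}]=0$,
\begin{equation}
\label{eq:kernel2}
 k(y)=\E\big[(v-R)\,e^{\lambda(R-y)};\,R\le y\big].
\end{equation}
Formula~\eqref{eq:kernel} shows that $k(y)\ge0$ for $y\ge v$,
and~\eqref{eq:kernel2} shows it for $y\le v$. Also $k\le\E|v-R|$. Applying
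Fubini's theorem to~\eqref{eq:kernel2} gives
\[
 \lambda\int_{-\infty}^yk
 =\E\big[(v-R)(1-e^{\lambda(R-y)});\,R\le y\big]
 =\E[v-R;\,R\le y]-k(y).
\]
The middle expression tends to $v-\mu$ as $y\to\infty$, so $\int k=c_\lambda$.
Subtracting the display from $\lambda\int k=v-\mu$ yields
\[
 \E[R-v;\,R>y]=k(y)-\lambda\int_y^\infty k\qquad\text{for every }y .
\]
Put $y=s-\eps$ and average over $\eps$. The left side becomes $H(s)(T(s)-v)$
and the right side becomes $c_\lambda H_\lambda(s)(h_\lambda(s)-\lambda)$.
\hfill$\square$

\paragraph{The transform.}
For $\lambda<\operatorname{Re}z<\theta$, Fubini's theorem applied
to~\eqref{eq:kernel} gives the absolutely convergent formula
\[
 \int e^{zy}k(y)\,\dd y=\frac{\E[(R-v)e^{zR}]}{z-\lambda}.
\]
Hence $\E e^{\alpha Z_\lambda}<\infty$ for $0\le\alpha<\theta$. In particular
$\rho(y)=e^{\lambda y}k(y)$ is integrable, with $\int\rho>0$. Up to
normalization, $\rho$ is the zero-bias density of $P_\lambda$ about its mean.
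Letting $\operatorname{Re}z\downarrow\lambda$ gives, by dominated convergence,
\begin{equation}
\label{eq:fourier}
 \int e^{i\omega y}\rho(y)\,\dd y
 =\frac{\E[(R-v)e^{(\lambda+i\omega)R}]}{i\omega}\qquad(\omega\ne0).
\end{equation}
So $\lambda$ is resonant exactly when the Fourier transform of $\rho$ has a
real zero.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By Lemma~\ref{lem:tauber} it suffices to prove each statement with $T(s)$ in
place of $V_N$. Lemma~\ref{lem:direct} shows that $\eps\in\cL(\lambda)$ is
sufficient in (a) and (b).

\paragraph{Step 1: a return forces a long tail.}
Suppose that $T\to\mu$. Since $\mu<\rmax$, Lemma~\ref{lem:apriori} applies.
Choose $a<b$ with $\Pr(R\le a)>0$ and $\Pr(R\ge b)>0$, and let $R'$ be an
independent copy of $R$. Then
\begin{align*}
 H(s)\big(T(s)-\mu\big)
 &=\tfrac12\,\E\big[(R-R')\big(\Fb(s-R)-\Fb(s-R')\big)\big]\\
 &\ge(b-a)\Pr(R\le a)\Pr(R\ge b)\,\big(\Fb(s-b)-\Fb(s-a)\big),
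\end{align*}
because the integrand is nonnegative. By~\eqref{eq:apriori}, the left side is
$o(\Fb(s-a))$. Hence $\Fb(t+b-a)/\Fb(t)\to1$. Iteration and monotonicity extend
this to every shift, which proves (a).

\medskip
In Steps~2--5 we work under the hypotheses of (b). Write $v=m(\lambda)$ and
$Z=Z_\lambda$. Fix $\alpha\in(\lambda,\theta)$ and a number $z_0$ with
$\Pr(Z\ge z_0)>0$, and note that
\begin{equation}
\label{eq:lowerH}
 H_\lambda(s)\ge\Pr(Z\ge z_0)\,\Fb(s-z_0).
\end{equation}

\paragraph{Step 2: a plateau forces $h_\lambda\to\lambda$.}
Suppose that $T\to v$. Since $v<\rmax$, Lemma~\ref{lem:apriori}
and~\eqref{eq:lowerH} give $H\le CH_\lambda$. By~\eqref{eq:identity},
$|h_\lambda-\lambda|\le C|T-v|\to0$.

\paragraph{Step 3: $h_\lambda\to\lambda$ forces a plateau.}
The function $\log H_\lambda$ is locally absolutely continuous, with
derivative $-h_\lambda$ almost everywhere. If $h_\lambda\to\lambda$, then
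\begin{equation}
\label{eq:Hlambda}
 \lim_{s\to\infty}\frac{H_\lambda(s+x)}{H_\lambda(s)}=e^{-\lambda x},
 \qquad H_\lambda(s-y)\le Ce^{\alpha y^+}H_\lambda(s),
\end{equation}
the first for every real $x$ and the second for all real $s,y$. Together
with~\eqref{eq:lowerH}, this gives $\Fb\le CH_\lambda$. For $K>0$ it follows
that
\[
 \E[\Fb(s-Z);\,Z>K]\le CH_\lambda(s)\,\E[e^{\alpha Z};\,Z>K],
\]
with $C$ independent of $K$ and $s$. Since $\E e^{\alpha Z}<\infty$, we can
fix $K$ so that the right side is at most $H_\lambda(s)/2$. As
$H_\lambda(s)=\E\Fb(s-Z)$, we obtain $H_\lambda(s)\le2\Fb(s-K)$ for all $s$.
Hence $H_\lambda(s)\le CH_\lambda(s+K)\le2C\Fb(s)$. We have shown that
\begin{equation}
\label{eq:compare}
 C^{-1}H_\lambda\le\Fb\le CH_\lambda .
\end{equation}
In particular, $\Fb$ inherits the bound~\eqref{eq:potter}
from~\eqref{eq:Hlambda}. For any fixed $r_0<\rmax$ we then have
$H(s)\ge\Pr(R\ge r_0)\Fb(s-r_0)\ge\Fb(s)/C$. So $H_\lambda/H$ is bounded,
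and~\eqref{eq:identity} gives $T\to v$.

\paragraph{Step 4: without resonance the smoothing can be removed.}
Suppose that $h_\lambda\to\lambda$ and that $\lambda$ is not resonant. By
Step~3, \eqref{eq:potter}, \eqref{eq:Hlambda} and~\eqref{eq:compare} hold. Let
$g$ be a profile, obtained along $s_n$, and put $u(x)=e^{\lambda x}g(x)$.
By~\eqref{eq:Hlambda} and~\eqref{eq:compare}, $u$ is bounded.
By~\eqref{eq:potter} and dominated convergence,
\[
 \frac{H_\lambda(s_n+x)}{\Fb(s_n)}\longrightarrow\E g(x-Z)
 =\frac{e^{-\lambda x}}{c_\lambda}\,(\rho*u)(x)\qquad\text{for every }x .
\]
Divide by the same relation at $x=0$ and compare with~\eqref{eq:Hlambda}. This
shows that $\rho*u$ is constant. Since $\int\rho>0$, there is a constant $u_0$
with $\rho*(u-u_0)=0$. By~\eqref{eq:fourier} and (C3), $u=u_0$ almost
everywhere. By (C2), $\eps\in\cL(\lambda)$.

\paragraph{Step 5: with resonance it cannot.}
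Let $\omega$ satisfy~\eqref{eq:resonance}, and put
$\delta=\lambda/(2\lambda+2|\omega|)$. Define
\begin{equation}
\label{eq:wobble}
 \Phi(t)=e^{-\lambda t}(1+\delta\sin\omega t),\qquad
 \Fb(t)=\begin{cases}1,&t<0,\\ \Phi(t),&t\ge0.\end{cases}
\end{equation}
We have $\Phi(0)=1$ and $\Phi'<0$, so $\Fb$ is a survival function. At
$x=\pi/|\omega|$, the ratio $\Fb(t+x)/\Fb(t)$ is periodic and nonconstant for
$t\ge0$. The error therefore lies in none of the classes $\cL(\cdot)$. The
definition of $v$, together with~\eqref{eq:resonance} and its complex
conjugate, gives $\E[(R-v)\Phi(s-R)]=0$ for every $s$. Since
$|1-\Phi(t)|\le2e^{-\lambda t}$ for $t<0$,
\[
 H(s)\,|T(s)-v|\le2e^{-\lambda s}\,\E\big[|R-v|e^{\lambda R};\,R>s\big]
 =o(e^{-\lambda s}).
\]
Also $H(s)\ge e^{-\lambda s}/C$ for large $s$. So $T\to v$, which
completes (b).

\paragraph{Step 6: a finite top.}
Let $\rmax<\infty$, and put $Y=\rmax-R$ and $t=s-\rmax$. For every $x>0$,
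\[
 \rmax-T(s)=\frac{\E[Y\Fb(t+Y)]}{\E[\Fb(t+Y)]}
 \ge\E[Y;\,Y\le x]\,\frac{\Fb(t+x)}{\Fb(t)} .
\]
So $T\to\rmax$ implies~\eqref{eq:top}.

Conversely, assume~\eqref{eq:top} and put $b_t(y)=\Fb(t+y)/\E\Fb(t+Y)$. We
claim that $b_t(Y)\to0$ almost surely on $\{Y>0\}$. If $\Pr(Y=0)>0$, then
$b_t(y)\le\Fb(t+y)/(\Pr(Y=0)\Fb(t))$. This tends to zero whenever
$\Pr(0<Y\le y)>0$, which holds for almost every positive value $y$ of $Y$. If
$\Pr(Y=0)=0$, then~\eqref{eq:top} applies to every $x>0$, and
\[
 b_t(y)\le\frac{\Fb(t+y)}{\Pr(Y\le y/2)\,\Fb(t+y/2)}\longrightarrow0
 \qquad(y>0).
\]
This proves the claim. For $y>\delta>0$ we have $b_t(y)\le1/\Pr(Y\le\delta)$.
Dominated convergence now gives
$\rmax-T(s)\le\delta+\E[Yb_t(Y);\,Y>\delta]\to\delta$. Let $\delta\downarrow0$.

\paragraph{Step 7: an infinite top.}
Let $\rmax=\infty$, with $M$ finite on $[0,\infty)$. If $T$ is bounded,
Lemma~\ref{lem:apriori} gives $\liminf\Fb(t+1)/\Fb(t)>0$. Conversely, that
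inequality gives~\eqref{eq:potter} for some $\alpha$, by the iteration in
Lemma~\ref{lem:direct}. Since $H(s)\ge\Pr(R\ge0)\Fb(s)$, we get
$T(s)\le C\,\E[R^+e^{\alpha R^+}]<\infty$.

The last claim of (c) is, for thresholds, Theorem~6 of \citet{Kwa2024}. For
completeness, if $\Fb(t+1)/\Fb(t)\to0$, then for every $x>0$
\[
 \pi_s((-\infty,x])\le\frac{\Fb(s-x)}{\Pr(R\ge x+1)\,\Fb(s-x-1)}\to0 .
\]
By (C1), $\liminf T\ge x-\E R^-$, so $T\to\infty$.

\paragraph{Step 8: the moment condition.}
Under the hypothesis of (d), $\rmax=\infty$. For each $n\ge1$ there are
arbitrarily large $s$ with $\Pr(R>s)\ge e^{-(\lambda+1/n)s}$, since otherwise
$M(\lambda+1/(2n))$ would be finite. Choose such points $s_n\ge n^2$ in
increasing order, and put $s_0=0$. Let $\eps\ge0$ have hazard rate
$\lambda+2/n$ on $(s_{n-1},s_n]$. Then
$\Fb(s_n)\le e^{-(\lambda+2/n)s_n}\to0$, so this defines a probability law,
and $\eps\in\cL(\lambda)$. However,
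\[
 H(s_n)\ge\Pr(R>s_n)\ge e^{n}\,\Fb(s_n),
\]
so~\eqref{eq:apriori} fails. By Lemma~\ref{lem:apriori}, $T$ is unbounded.
\hfill$\square$

\subsection{Nonresonant priors and the two corollaries}
\label{app:corollaries}

\paragraph{Uniform and Gaussian priors.}
Put $z=\lambda+i\omega$, with $\lambda>0$ and $\omega\ne0$. The left side
of~\eqref{eq:resonance} is $M'(z)-m(\lambda)M(z)$. For a Gaussian prior of
variance $\sigma^2$ this equals $i\omega\sigma^2M(z)\ne0$.

An increasing affine change of $R$ only rescales the resonant rates, so for
uniform priors it suffices to treat $[-1,1]$. There $M(z)=\sinh(z)/z$ and
$M'(z)=(\cosh z-M(z))/z$, which gives
\[
 M'(z)M(\lambda)-M(z)M'(\lambda)
 =\frac{i\omega}{z\lambda}\Big(M(z)M(\lambda)-\frac{\sin\omega}{\omega}\Big).
\]
The bracket is nonzero, because $M(\lambda)>1$ and
\[
 |M(z)|^2=\frac{\sinh^2\lambda+\sin^2\omega}{\lambda^2+\omega^2}
 >\frac{\sin^2\omega}{\omega^2}.
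\]

\paragraph{Proof of Corollary~\ref{cor:test}.}
Under (i), the limit lies in $[\mu,\rmax]$, so it equals $m(\lambda)$ for some
$\lambda\in[0,\infty]$. A uniform prior has no resonant rate and its top point
is not isolated. Theorem~\ref{thm:main}(a)--(c) therefore gives (iii). The
same theorem shows that (iii) implies the final assertion, and hence (ii).
Clearly (ii) implies (i). \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:pointwise}.}
The function $e^{-Bt}p(t)$ is monotone and integrable near $+\infty$, so it
tends to zero. For large $t$ it therefore agrees with a positive survival
function $\Fb^\circ$. Consider the model with error tail $\Fb^\circ$ and prior
$P_{-B}$, and mark its quantities with a circle. As $R$ is bounded, for large
$s$
\[
 G(s)=\frac{\E[Re^{-BR}\Fb^\circ(s-R)]}{\E[e^{-BR}\Fb^\circ(s-R)]}=T^\circ(s).
\]
The two priors have the same support, and $m^\circ(\lambda+B)=m(\lambda)$. For
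$0<\lambda<\infty$, the rate $\lambda+B$ is resonant for $P_{-B}$ exactly when
$\lambda$ is resonant for $P$. Finally, the ratio condition on $p$ says that
the new error lies in $\cL(\lambda+B)$. Apply Theorem~\ref{thm:main} and
Lemma~\ref{lem:tauber} to the new model. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:law}}
\label{app:law}

The converse follows from Lemmas~\ref{lem:direct} and~\ref{lem:tauber}. Now
suppose that $\Pi_N\to\Pi$ as in the statement.

\paragraph{Step 1: every profile factorizes.}
By Lemma~\ref{lem:tauber}, $\pi_s\to\Pi$ weakly. There is $x_0<\rmax$ with
$\Pi((-\infty,x_0))>0$, so the portmanteau theorem and
Lemma~\ref{lem:apriori} give~\eqref{eq:apriori}. Let $g$ be a profile, obtained
along $s_n$, and fix $x$. Along a further subsequence,
$H(s_n+x)/\Fb(s_n)$ tends to some $\eta\in(0,\infty)$. The density of
$\pi_{s_n+x}$ with respect to $P$ then tends to $g(x-r)/\eta$ for every $r$,
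boundedly on compact sets. Testing against continuous functions of compact
support gives
\[
 \Pi(\dd r)=\eta^{-1}g(x-r)\,P(\dd r).
\]
Since $\Pi$ has mass one, $\eta=\eta(x):=\E g(x-R)$. By Scheff\'e's lemma, the
convergence along this subsequence is in total variation. Taking $x=0$ and
starting from an arbitrary sequence shows that $\pi_s\to\Pi$ in total
variation. By Lemma~\ref{lem:tauber}, the same holds for $\Pi_N$.

Let $f$ be a positive version of $\dd\Pi/\dd P$. We have shown that, for every
$x$,
\begin{equation}
\label{eq:factor}
 g(x-r)=\eta(x)f(r)\qquad\text{for $P$-almost every }r .
\end{equation}

\paragraph{Step 2: the density is exponential.}
By Fubini's theorem there is a set $J\subseteq\supp P$ of full $P$-measure such
that, for each $r\in J$, \eqref{eq:factor} holds for Lebesgue-almost every $x$.
For $r,r'\in J$ it follows that
\begin{equation}
\label{eq:shift}
 g(\,\cdot+r-r')=\frac{f(r')}{f(r)}\,g\qquad\text{almost everywhere}.
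\end{equation}
Let $\Gamma_g$ be the set of $y$ for which $g(\,\cdot+y)$ is almost everywhere
a constant multiple of $g$. The multiplier must be
$\gamma(y)=\int_y^{y+1}g\big/\int_0^1g$, which is positive, continuous and
nonincreasing in $y$. The set $\Gamma_g$ is a group, and $\gamma$ is
multiplicative on it. It is closed, because translation is continuous in
$L^1_{\mathrm{loc}}$. Since $J$ is dense in $\supp P$, \eqref{eq:shift} gives
$\Gamma\subseteq\Gamma_g$.

As $\Gamma$ is $\mathbb R$ or $d\mathbb Z$, there is $\lambda\in[0,\infty)$
with $\gamma(y)=e^{-\lambda y}$ on $\Gamma$. By~\eqref{eq:shift},
$f(r)e^{-\lambda r}$ is constant on $J$. Hence $M(\lambda)<\infty$ and
$\Pi=P_\lambda$, which proves (i). Since $P$ is not a point mass, $\Pi$
determines $\lambda$, so every profile has the same $\lambda$.

\paragraph{Step 3: the tail condition.}
If $\Gamma=\mathbb R$, then $e^{\lambda x}g(x)$ is almost everywhere invariant
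under each translation. Its integral over an interval depends only on the
length of the interval, so it is almost everywhere constant, and (C2) applies.
If $\Gamma=d\mathbb Z$, then every point of $\supp P$ is an atom,
so~\eqref{eq:factor} holds for all $x$ and all $r\in\supp P$. Then
$g(x+y)=e^{-\lambda y}g(x)$ for all $x$ and all $y\in\Gamma$. Thus every profile
equals $e^{-\lambda y}$ on $\Gamma$, which is (ii). \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:subexp}}

\paragraph{Sufficiency.}
Suppose that $\E[R;\,R>s]/\Fb(s)\to c<\infty$. Then
$\Pr(R>s)\le\E[R;\,R>s]/s=o(\Fb(s))$, so $H\sim\Fb$ by (C4). If $\E R^+>0$,
apply (C4) to a variable $X$ with law $r^+P(\dd r)/\E R^+$. This gives
\[
 \frac{\E[R^+;\,S>s]}{\Fb(s)}
 =\E R^+\cdot\frac{\Pr(X+\eps>s)}{\Fb(s)}\longrightarrow\E R^++c .
\]
If $\E R^+=0$, then $c=0$ and the left side vanishes. Since $\eps$ is
long-tailed, dominated convergence gives $\E[R^-\Fb(s-R)]/\Fb(s)\to\E R^-$.
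Hence $T\to\mu+c$, and Lemma~\ref{lem:tauber} gives $V_N\to\mu+c$.

\paragraph{Necessity.}
The function $\tau(y)=\E[R-\mu;\,R>y]$ is nonnegative everywhere and
nonincreasing on $[\mu,\infty)$. Choose $b$ with $\Pr(0\le\eps\le b)>0$. For
$s\ge\mu+b$,
\[
 H(s)\big(T(s)-\mu\big)=\E\tau(s-\eps)\ge\Pr(0\le\eps\le b)\,\tau(s).
\]
If $V_N\to\mu$, Lemmas~\ref{lem:tauber} and~\ref{lem:apriori} show that the
left side is $o(\Fb(s))$. Finally, $\E[R;\,R>s]\le2\tau(s)$ for $s\ge2|\mu|$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

\paragraph{Step 1: reveal the candidates in order of error.}
Relabel the candidates so that their errors satisfy $e_1\ge\dots\ge e_N$. The
rewards remain i.i.d.\ and independent of the errors. Break score ties by
independent random priorities, and let $J_j$ be the winner among the first $j$
candidates. If candidate $j+1$ displaces $J_j$, its score is at least as large
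and its error is no larger, so its reward is at least as large. Thus $R_{J_j}$
is nondecreasing in $j$. Also $J_2=2$ if $R_2-R_1>D_N$, and $J_N=1$ if
$D_N>\Delta$. Therefore
\begin{equation}
\label{eq:sandwich}
 (R_2-R_1)\,\mathbf 1\{D_N<R_2-R_1\}\;\le\;R_{J_N}-R_1\;\le\;
 (\rmax-R_1)\,\mathbf 1\{D_N\le\Delta\}.
\end{equation}
Taking expectations in the right inequality proves the upper bound.

\paragraph{Step 2: compare small gaps with large gaps.}
Let $X,X'$ be i.i.d., let $0<a\le b$, and put $p_j=\Pr(ja\le X<(j+1)a)$. By
the Cauchy--Schwarz inequality,
\[
 \Pr(|X-X'|\le b)\le\sum_{|l|\le\lceil b/a\rceil}\sum_jp_jp_{j+l}
 \le\big(2\lceil b/a\rceil+1\big)\sum_jp_j^2
 \le\frac{5b}{a}\,\Pr(|X-X'|<a).
\]
Realize the errors as the quantile function applied to i.i.d.\ uniform
variables. For $N\ge3$, given that the third largest uniform variable is $u$,
the top two are the order statistics of two independent uniform variables on
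$(u,1)$. So $D_N$ is conditionally distributed as $|X-X'|$ for an i.i.d.\
pair. For $N=2$ no conditioning is needed. Averaging gives
\begin{equation}
\label{eq:gaps}
 \Pr(D_N<a)\ge\frac{a}{5b}\,\Pr(D_N\le b)\qquad(0<a\le b).
\end{equation}
Take expectations in the left inequality of~\eqref{eq:sandwich}, and
use~\eqref{eq:gaps} with $a=R_2-R_1$ and $b=\Delta$ on $\{R_2>R_1\}$. Since
$\E[((R_2-R_1)^+)^2]=\Var(R)$, this proves the lower bound. The comparison of
two priors follows from~\eqref{eq:finite} and~\eqref{eq:gaps}.

\paragraph{Step 3: the constants.}
For an exponential error of rate $\lambda$, the gap $D_N$ is exponential with
rate $\lambda$. By Theorem~\ref{thm:main}(b),
\[
 \lim_{N\to\infty}\frac{V_N-\mu}{\Pr(D_N\le\Delta)}
 =\frac{m(\lambda)-\mu}{1-e^{-\lambda\Delta}} .
\]
The right side tends to $\rmax-\mu$ as $\lambda\to\infty$, and to
$\Var(R)/\Delta$ as $\lambda\downarrow0$. \hfill$\square$

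\paragraph{Errors that are bounded above.}
Let $R$ be any integrable reward, and let $\eps$ have essential supremum
$b<\infty$. Then $R_{I_N}\ge\max_{i\le N}S_i-b\to\rmax$ almost surely. The
monotonicity in Step~1 holds for every prior and shows that $R_{I_N}$
stochastically dominates $R$. So the negative parts of $R_{I_N}$ are uniformly
integrable, and Fatou's lemma gives $V_N\to\rmax$.

\subsection{Calculations for Section~\ref{sec:examples}}
\label{app:examples}

\paragraph{Tail classes.}
Gaussian, Laplace and Student-$t$ errors lie in $\cL(\infty)$, $\cL(\lambda)$
and $\cL(0)$, respectively. Integration by parts gives
$\int_t^\infty e^{-\lambda x}\sin(x^2)\,\dd x=O(e^{-\lambda t}/t)$, so the
oscillating density also gives an error in $\cL(\lambda)$.

For $\eps=\lceil X\rceil$ we have $\Fb(t)=\Pr(X>\lfloor t\rfloor)$. If
$X\in\cL(\lambda)$, then $\Fb(t+1)/\Fb(t)\to e^{-\lambda}$. For $\lambda=0$
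this gives $\eps\in\cL(0)$. For $\lambda\in(0,\infty]$, the ratio
$\Fb(t+\frac12)/\Fb(t)$ has the two limit points $1$ and $e^{-\lambda}$, so
$\eps$ lies in none of the classes. For the last row of the table,
$\Fb(t+1)/\Fb(t)$ takes only the values $1$ and $1/2$, each at arbitrarily
large $t$.

\paragraph{The error with infinite mean.}
Condition as in Step~2 of Appendix~\ref{app:finite}, and let $2^j$ be the
lowest atom of the conditional law. The conditioning retains total mass at
most $2^{1-j}$, so the atom $2^{j+1}$ has conditional mass at least $1/4$.
Hence $\Pr(D_N=0)\ge1/16$, and~\eqref{eq:finite} gives the stated bound.

\paragraph{Stretched-exponential errors.}
Conditioning on the second largest error $e_2$ gives
\[
 \Pr(D_N\le\Delta)=\E\Big[1-\frac{\Fb(e_2+\Delta)}{\Fb(e_2)}\Big]
 \asymp\E\min\big(1,e_2^{\beta-1}\big).
\]
Here $e_2^\beta$ is the second largest of $N$ standard exponential variables.
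It exceeds $2\log N$ with probability at most $1/N$, and it is below
$\frac12\log N$ with probability at most $N(1-N^{-1/2})^{N-1}$. The expectation
is therefore of order $(\log N)^{1-1/\beta}$, and~\eqref{eq:finite} gives the
stated rate.

\end{document}
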